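\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Asymptotic efficiency for Sobol' and Cramér-von Mises indices under arbitrary Pick-Freeze designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

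\begin{document}
\maketitle

\begin{abstract}
The sensitivity indices of a computer code are usually estimated by repeating a small pattern of runs that share some of their input values. Efficiency bounds are available for the pattern made of two runs. They have been missing for the patterns used in practice, such as Saltelli's $p+2$ runs for $p$ inputs, where many estimators compete. We determine the exact local asymptotic minimax risk for every finite pattern and for Sobol', Cramér-von Mises and universal indices, with no smoothness assumption on the code. Only two properties of the outputs can be exploited: isomorphic groups of runs have the same distribution, and groups with no common input value are independent. The efficient influence function is obtained by projecting out the corresponding control variates, and a ridge regression attains the bound without any additional run. For Saltelli's design with $p\geq4$, we compute the bound at linear Gaussian codes and show that every fixed formula in empirical moments loses an unbounded factor for a first-order index. We also show that no smaller pattern gives access to all first-order and total indices.
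\end{abstract}

\section{Introduction}\label{sec:intro}

When a numerical model has many uncertain inputs, its users need to know which of them drive the output. Global sensitivity analysis treats the inputs as random and attaches an index to each group of them; see \cite{DGIP} for an account of the field. The indices must be estimated from runs of the model, and runs are expensive. One therefore wants to extract from them all the information they contain.

\medskip

Let $G(X_1,\dots,X_p)$ be the output of a code with independent inputs. The Sobol' index \cite{Sobol} of a group of inputs is the correlation between two runs in which this group is frozen and the other inputs are resampled. This is the \textit{Pick-Freeze} principle. Since many indices are needed at once, practitioners use patterns in which each run serves several times. The standard one is Saltelli's design \cite{Sal02,Sal10}. From two independent input vectors $X$ and $X'$, it computes
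\begin{equation}\label{eq:saltelli}
Y_0=G(X),\qquad Y_*=G(X'),\qquad Y_i=G(X_1,\dots,X_{i-1},X_i',X_{i+1},\dots,X_p),\quad 1\leq i\leq p,
\end{equation}
and this block of $p+2$ runs is repeated $n$ times.

\medskip

Many formulas have been proposed to turn such blocks into estimates \cite{Jansen,Sal02,Sal10,GI,JKLNP,OwenSmall,AMR}. They have mostly been ranked by simulation \cite{LoPiano,Puy}. Owen \cite{OwenGSI} made a systematic search among quadratic forms in the outputs. Gamboa et al.\ \cite{GJKLP} proved joint central limit theorems, and reported that pooling all the outputs can increase the variance. To our knowledge, the best achievable accuracy has not been determined for \eqref{eq:saltelli} or for its variants.

\medskip

The existing theory concerns simpler experiments. For a single input-output sample, efficient estimators are known under regularity conditions \cite{DS,DG,DH}. Replications at one frozen input are studied in \cite{ZC}. For the design with two runs, Janon et al.\ \cite{JKLNP} found an efficient estimator of the Sobol' index. Klein, Lagnoux, Nguyen and Rochet \cite{KLNR}, whose paper is our starting point, derived the efficient influence functions of the Cramér-von Mises and universal indices. Both papers work in the model of all exchangeable pairs. That model is strictly larger than the Pick-Freeze model, in which $\Cov(f(Y),f(Y'))\geq0$ for every bounded $f$. For a design like \eqref{eq:saltelli} there is a more serious obstacle. The outputs are values of one unknown function at overlapping random arguments, and no description of their possible distributions is available.

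\medskip

We solve the efficiency problem for every finite design. Two restrictions on the outputs are evident: isomorphic groups of runs have the same distribution, and groups with no common input value are independent. They generate a space $\cH$ of control variates. If $\dot\theta$ is the influence function of the empirical estimator of an index $\theta$, Theorem \ref{thm:main} states that the exact local minimax variance is
\[
V=\inf_{h\in\cH}\Var\big(\dot\theta-h\big),
\]
and that one explicit estimator attains it at every code. For Sobol' indices, we only assume that the output is non-constant and has a finite fourth moment. The bounds of \cite{JKLNP,KLNR} for these indices are thereby confirmed in the true Pick-Freeze model. For Saltelli's design with $p\geq4$, we obtain the following.
\begin{itemize}
\item There is no best formula. Every smooth function of finitely many empirical moments that estimates a first-order index has arbitrarily small efficiency at some codes (Theorem \ref{thm:formula}).
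\item The loss is visible in the simplest example. For a sum of four standard Gaussian inputs, the usual first-order and total estimators have efficiencies $11/16$ and $3/5$ (Proposition \ref{prop:gauss}).
\item No design with fewer than $p+2$ runs allows all first-order and total indices to be estimated, by any method (Corollary \ref{cor:minimal}).
\end{itemize}

The main work is the lower bound. We must move the distribution of the outputs in an arbitrary direction orthogonal to $\cH$, while keeping it the distribution produced by a code. We do so by erasing a small fraction of the outputs according to a suitable rule. The construction of this rule adapts the argument by which Erd\H{o}s, Lovász and Spencer \cite{ELS} proved that the densities of connected subgraphs can be varied independently; see also \cite{Lovasz}. Related parametrizations of exchangeable networks appear in \cite{LRS}, and Evans \cite{Evans} found the equality constraints of discrete latent variable models in which each observed variable has its own mechanism. Hiding the inputs behind a rough random function is in the spirit of \cite{RR}. Our estimator is a regression on a growing number of control variates, a classical device \cite{BRW,PS}.

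\medskip

Section \ref{sec:indices} defines the designs and the indices, and Section \ref{sec:eff} states the main theorem. Section \ref{sec:general} proves the lower bound and characterizes the estimable Sobol' indices. Section \ref{sec:examples} treats the two-run design and Saltelli's design. The efficient estimator is built in Section \ref{sec:estim}.

\section{Designs and indices in sensitivity analysis}\label{sec:indices}

A \textit{code} is a Borel map $G:[0,1)^p\to\cY$, where $\cY$ is a Polish space. The inputs are independent and uniform. Since all atomless distributions on Polish spaces are isomorphic, an input may equally be a vector or a random field. We write $[p]=\{1,\dots,p\}$.

\paragraph{Pick-Freeze designs}
A \textit{design} is a finite non-empty set $D\subset\{1,2,\dots\}^p$, whose elements are called \textit{runs}. Given independent uniform variables $X_{i,k}$, we set
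\[
X_a=(X_{1,a_1},\dots,X_{p,a_p}),\qquad Y_a=G(X_a),\qquad a\in D.
\]
We write $Y_A=(Y_a)_{a\in A}$ for $A\subset D$, and $P_G$ for the distribution of $Y=Y_D$. The data consist of $n$ independent copies of $(X_a,Y_a)_{a\in D}$, called \textit{blocks}, with outputs $Y^{(1)},\dots,Y^{(n)}$. An estimator is any measurable function of the data, inputs included. The two-run design is $\{(1,1),(1,2)\}$. Saltelli's design consists of $(1,\dots,1)$, $(2,\dots,2)$ and the $p$ elements of $\{1,2\}^p$ with a single $2$.

The \textit{sources} of $A\subset D$ are the pairs $(i,a_i)$ with $i\in[p]$ and $a\in A$, and $v(A)$ is their number. Two subsets of $D$ are \textit{separated} if they have no common source. A non-empty subset is \textit{connected} if it is not the union of two non-empty separated subsets. Every subset splits into connected components.

The \textit{agreement set} of two runs is $u(a,b)=\{i:a_i=b_i\}$. An \textit{isomorphism} between subsets of $D$ is a bijection $\sigma:A\to A'$ such that $u(\sigma a,\sigma b)=u(a,b)$ for all $a,b\in A$. We then write $y_{\sigma A}=(y_{\sigma a})_{a\in A}$.

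\paragraph{Sobol' indices}
Let $\cY=\R$. The closed Sobol' index of $u\subset[p]$ is
\[
S_u=\frac{\Var(\E[G(X)\mid X_i,\,i\in u])}{\Var(G(X))},
\]
and it equals $\Cov(Y_a,Y_b)/\Var(Y_a)$ whenever $u(a,b)=u$. The first-order and total indices of input $i$ are $S_i=S_{\{i\}}$ and $S_i^{\rm tot}=1-S_{[p]\setminus\{i\}}$. Interaction indices and Shapley effects are linear combinations of the $S_u$.

\paragraph{Cramér-von Mises and universal indices}
Given test functions $T_z:\cY\to\R$ and a distribution $Q$ for $z$, the universal index \cite{FKL} of $u=u(a,b)$ is
\[
\int\Cov\big(T_z(Y_a),T_z(Y_b)\big)\,dQ(z)\Big/\int\Var\big(T_z(Y_a)\big)\,dQ(z).
\]
For vector outputs and $T_z(y)=\ind_{\{y\leq z\}}$, this is the generalized Cramér-von Mises index. The original index \cite{DSS,GKL} takes for $Q$ the unknown distribution of the output.

\paragraph{A common form}
We consider all real parameters of the form
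\begin{equation}\label{eq:param}
\theta(P)=\Phi(\mu(P)),\qquad \mu(P)=\int F\,dP^{\otimes m}.
\end{equation}
Here $\Phi$ is Borel, and $F$ is a symmetric Borel function of $m$ elements of $\cY^D$ with values in a Euclidean space. We assume that, for some Borel function $w:\cY\to[1,\infty)$,
\begin{equation}\label{eq:envelope}
|F(y^{(1)},\dots,y^{(m)})|^2\leq\sum_{j=1}^m\sum_{a\in D}w(y_a^{(j)}).
\end{equation}
A code $G$ is \textit{admissible} if $\E[w(G(X))]<\infty$ and $\Phi$ is of class $C^2$ near $\mu(P_G)$. At $P=P_G$, the empirical estimator of $\theta$ has influence function
\[
\dot\theta(y)=m\,\nabla\Phi(\mu(P))^\top\big(\E[F(y,Y^{(2)},\dots,Y^{(m)})]-\mu(P)\big).
\]

For $S_{u(a,b)}$, take $m=2$, $F(y,y')=\big((y_a-y_a')(y_b-y_b'),(y_a-y_a')^2\big)$, $\Phi$ the ratio, and $w$ a multiple of $1+y^4$. Every non-constant code with a finite fourth moment is admissible. Universal indices with known $Q$ are treated likewise, with $w$ a multiple of $1+(\int T_z(y)^2dQ(z))^2$. For the original Cramér-von Mises index, a third block supplies $z$, so that $m=3$ and $w$ is constant. Linear combinations of parameters \eqref{eq:param} are again of this form.

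\section{Asymptotic efficiency for a given design}\label{sec:eff}

Let $P=P_G$. If $\sigma:A\to A'$ is an isomorphism, then $Y_{\sigma A}$ is distributed as $Y_A$. If $A$ and $B$ are separated, then $Y_A$ and $Y_B$ are independent. For bounded Borel $f$ and $f'$, the corresponding functions
\begin{gather}
y\mapsto f(y_A)-f(y_{\sigma A}),\label{eq:sym}\\
y\mapsto\big(f(y_A)-\E[f(Y_A)]\big)\big(f'(y_B)-\E[f'(Y_B)]\big)\label{eq:indep}
\end{gather}
are therefore centered. Let $\cH(P)$ be their closed linear span in $L^2(P)$, and $\Pi$ the orthogonal projection onto it. We set
\[
\widetilde\theta=\dot\theta-\Pi\dot\theta,\qquad V(G)=\int\widetilde\theta^{\,2}\,dP.
\]

Pick-Freeze distributions also satisfy infinitely many inequalities, and $P$ may lie on the boundary of the model, for instance when an input is inactive. We thus define efficiency by the local minimax risk, as in \cite{Levit}, and return to tangent sets in Section \ref{ssec:tangent}. Let
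\[
d(G,G')=\int\big(w(G(x))+w(G'(x))\big)\ind_{\{G(x)\neq G'(x)\}}\,dx.
\]
A \textit{relabelling} is a map $\tau(x)=(\tau_1(x_1),\dots,\tau_p(x_p))$, where the $\tau_i$ are Borel bijections of $[0,1)$ preserving Lebesgue measure. It changes neither the distribution of the outputs nor any index. The neighborhoods of $G$ are
\[
\cU_\varepsilon(G)=\{G'\circ\tau:\ d(G,G')\leq\varepsilon,\ \tau\text{ a relabelling}\}.
\]
A \textit{loss} is a bounded, continuous, even function $\ell\geq0$ that is non-decreasing on $[0,\infty)$. We denote by $Z$ a standard Gaussian variable.

\begin{thm}\label{thm:main}
Let $D$ be a design, $\theta$ a parameter of the form \eqref{eq:param}, $G$ an admissible code and $\ell$ a loss.
\begin{enumerate}
\item For every $\varepsilon>0$ and every sequence of estimators $T_n$,
\[
\liminf_{n\to\infty}\ \sup_{G'\in\cU_\varepsilon(G)}\E_{G'}\,\ell\big(\sqrt n\,(T_n-\theta(P_{G'}))\big)\ \geq\ \E\,\ell\big(\sqrt{V(G)}\,Z\big).
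\]
\item The estimator $\widehat\theta_n$ defined in \eqref{eq:estimator}, which is computed from the outputs alone, satisfies
\[
\lim_{\varepsilon\to0}\ \limsup_{n\to\infty}\ \sup_{G'\in\cU_\varepsilon(G)}\E_{G'}\,\ell\big(\sqrt n\,(\widehat\theta_n-\theta(P_{G'}))\big)=\E\,\ell\big(\sqrt{V(G)}\,Z\big).
\]
Moreover, under $G$,
\begin{equation}\label{eq:expansion}
\widehat\theta_n=\theta(P_G)+\frac1n\sum_{j=1}^n\widetilde\theta(Y^{(j)})+o_\P(n^{-1/2}).
\end{equation}
\end{enumerate}
\end{thm}

We call $\widetilde\theta$ the efficient influence function. It depends linearly on $\theta$. By \eqref{eq:expansion}, the estimators of several indices are thus jointly Gaussian in the limit, and each of their linear combinations has the optimal variance.

\begin{rem}
For estimators based on the outputs alone, which is the case of the usual Pick-Freeze formulas, relabellings play no role. Item 1 then involves only codes that coincide with $G$ outside a set of measure $\varepsilon$. For the other estimators, relabellings express that no regularity of the code is available. If $G$ is known to be smooth, surrogate models may do better. For Sobol' indices, the theorem also holds with $\|G-G'\|_{L^4}$ in place of $d$: an $L^4$ ball contains a ball for $d$, and Theorem \ref{thm:estimator} covers both distances.
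\end{rem}

\section{General Pick-Freeze setting}\label{sec:general}

Throughout this section, $G$ is an admissible code, $P=P_G$, and $y_0$ is an arbitrary point of $\cY$.

\subsection{Masked codes}

A \textit{mask} consists of a countable set $\Lambda$ of labels, a distribution $\pi$ on $\Lambda$, and a Borel function $\kappa:\Lambda^p\times\cY\to[0,1]$. It acts as follows. Each source $(i,k)$ receives a label $\lambda_{i,k}$ with distribution $\pi$, and each run $a$ receives a uniform variable $U_a$. All these variables are independent, and independent of $Y$. With $\lambda_a=(\lambda_{1,a_1},\dots,\lambda_{p,a_p})$, the set of \textit{kept} runs is
\[
K=\{a\in D:\ U_a\leq\kappa(\lambda_a,Y_a)\}.
\]
The masked outputs are $Y_a^\circ=Y_a$ for $a\in K$, and $Y_a^\circ=y_0$ otherwise. Their distribution is denoted by $P^\circ$.

For $A\subset D$, let $q_A(y_A)=\E[\prod_{a\in A}\kappa(\lambda_a,y_a)]$, with $q_\emptyset=1$. Then $q_A(Y_A)=\P(A\subset K\mid Y)$. Independence of the labels and inclusion-exclusion give
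\begin{gather}
q_A=\prod_{C\text{ component of }A}q_C,\label{eq:product}\\
r_A(Y_A):=\P(K=A\mid Y_A)=\sum_{A\subset B\subset D}(-1)^{|B\setminus A|}\,\E[q_B(Y_B)\mid Y_A].\label{eq:moebius}
\end{gather}
The distribution of $(K,Y_K)$, and hence $P^\circ$, thus depends on the mask only through the family $q=(q_C)$ indexed by the connected subsets of $D$. The \textit{size} of the mask is
\[
\Delta=\E\big[(w(Y_a)+w(y_0))(1-q_{\{a\}}(Y_a))\big],
\]
which does not depend on $a$.

Let $\cR$ be a finite Borel partition of $\cY$. A \textit{colored set} is a pair $(C,c)$, where $C\subset D$ is connected and $c\in\cR^C$. Two colored sets $(C,c)$ and $(C',c')$ are isomorphic if some isomorphism $\sigma:C\to C'$ satisfies $c'_{\sigma a}=c_a$ for all $a\in C$. Let $\cI(\cR)$ be the finite-dimensional space of real functions of a colored set that are constant on isomorphism classes. We view its elements as families $(\gamma_C)$ of step functions on the spaces $\cY^C$. A mask is \textit{$\cR$-simple} if every $\kappa(\lambda,\cdot)$ is constant on the cells of $\cR$. In that case $q\in\cI(\cR)$.

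The next two lemmas show that there is no other local restriction on $q$. They follow the two steps of the argument of \cite{ELS} for graphs.

\begin{lem}\label{lem:span}
The families $q$ of the $\cR$-simple masks span $\cI(\cR)$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:span}]
Choose $N$ such that $D\subset[N]^p$, and let the labels be uniform on $[N]$. The value of $q$ at $(C,c)$ is
\[
q(C,c)=N^{-v(C)}\sum_{\lambda}\ \prod_{a\in C}\kappa(\lambda_a,c_a),
\]
where $\lambda$ ranges over the labellings of the sources of $C$. This is a polynomial in the variables $\kappa(b,R)\in[0,1]$, for $b\in[N]^p$ and $R\in\cR$. If the lemma fails, there is a non-trivial polynomial identity $\sum e(C,c)\,q(C,c)=0$, with one term per isomorphism class.

Among the terms with $e(C,c)\neq0$, take one with $v(C)$ maximal. The square-free monomial $\prod_{a\in C}\kappa(a,c_a)$ has a positive coefficient in $q(C,c)$, since it is produced by $\lambda_{i,k}=k$. Suppose that a labelling $\lambda$ produces it in $q(C',c')$, with $e(C',c')\neq0$. Then $a\mapsto\lambda_a$ is a color-preserving bijection from $C'$ to $C$. Consequently $(i,k)\mapsto(i,\lambda_{i,k})$ maps the sources of $C'$ onto those of $C$. Since $v(C')\leq v(C)$, this map is injective, so $a\mapsto\lambda_a$ preserves agreement sets. Thus $(C',c')$ is isomorphic to $(C,c)$. The monomial occurs in exactly one non-zero term of the identity, a contradiction.
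\end{proof}

Choose $\cR$-simple masks $(\Lambda_j,\pi_j,\kappa_j)$, $1\leq j\leq J$, whose families $q^1,\dots,q^J$ form a basis of $\cI(\cR)$. Let $\rho\in(0,1)$, $0<\delta<1/(2J)$ and $\omega\in(0,2\delta)^J$. We define a \textit{composite mask} on the disjoint union of the $\Lambda_j$ and two more labels, $0$ and $\dagger$.
\begin{itemize}
\item The label $0$ has mass $1-2J\delta$, the set $\Lambda_j$ carries the measure $\omega_j\pi_j$, and $\dagger$ has the remaining mass.
\item We set $\kappa=\rho$ if the $p$ labels all equal $0$, $\kappa=\kappa_j$ if they all lie in $\Lambda_j$, and $\kappa=0$ otherwise.
\end{itemize}

\begin{lem}\label{lem:free}
For the composite mask and every connected $C\subset D$,
\begin{equation}\label{eq:composite}
q_C=(1-2J\delta)^{v(C)}\rho^{|C|}+\sum_{j=1}^J\omega_j^{v(C)}q_C^j.
\end{equation}
The differential of $\omega\mapsto q$ at $(\delta,\dots,\delta)$ is a bijection from $\R^J$ to $\cI(\cR)$.
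\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:free}]
Since $C$ is connected, $\prod_{a\in C}\kappa(\lambda_a,y_a)$ vanishes unless the labels of its $v(C)$ sources all equal $0$ or all lie in one $\Lambda_j$. This gives \eqref{eq:composite}. The differential is the bijection $x\mapsto\sum_jx_jq^j$ followed by multiplication by $v(C)\delta^{v(C)-1}$. This factor is positive and constant on isomorphism classes.
\end{proof}

\subsection{From masked codes to deterministic codes}

A masked code is random, and we have ignored the observed inputs. The next lemma deals with both points. Let $\E^\circ$ denote expectation when the $n$ blocks are independent and, in each block, the outputs have distribution $P^\circ$ and are independent of the inputs.

\begin{lem}\label{lem:derand}
Consider a mask of size $\Delta$ such that $\Phi$ is continuous at $\mu(P^\circ)$. For every $n$, every estimator $T$, every loss $\ell$ and every $\varepsilon>0$,
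\[
\sup_{G'\in\cU_\varepsilon(G)}\E_{G'}\,\ell\big(T-\theta(P_{G'})\big)\ \geq\ \E^\circ\ell\big(T-\theta(P^\circ)\big)-\|\ell\|_\infty\,\Delta/\varepsilon.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:derand}]
Cut each coordinate axis into $M$ equal intervals. Independently, give each of the $pM$ intervals a label with distribution $\pi$, and each of the $M^p$ boxes a uniform variable. A point $x$ then has a vector of labels $\lambda(x)$ and a uniform variable $U(x)$. Set $G_M(x)=G(x)$ if $U(x)\leq\kappa(\lambda(x),G(x))$, and $G_M(x)=y_0$ otherwise.

Let $\tau_i$ permute the $M$ intervals uniformly at random and rotate each of them by a uniform amount, all these choices being independent. We draw the data from the random code $G_M\circ\tau$. By Fubini's theorem, $\E[d(G,G_M)]\leq\Delta$. So this code lies in $\cU_\varepsilon(G)$ with probability at least $1-\Delta/\varepsilon$.

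With probability at least $1-p(n|D|)^2/M$, the values of all the sources in the $n$ blocks fall in distinct intervals. Given such values, their images under $\tau$ are distributed as independent uniform variables conditioned to fall in distinct intervals. The labels of the images are then independent. So are the uniform variables attached to the runs, since distinct runs lie in distinct boxes. Therefore, for each fixed $n$, the distribution of the data, averaged over the random code, converges in total variation as $M\to\infty$ to the one defining $\E^\circ$.

Apply this with $m$ blocks and with $2m$ blocks. If $F$ is bounded, the first two moments of each coordinate of $\mu(P_{G_M})$ converge to those of the constant $\mu(P^\circ)$. Hence $\mu(P_{G_M})\to\mu(P^\circ)$ in probability. The same holds for general $F$ by truncation, because \eqref{eq:envelope} and $w(G_M)\leq w(G)+w(y_0)$ bound $\int|F|^2dP_{G_M}^{\otimes m}$ by a constant. Thus $\theta(P_{G_M\circ\tau})\to\theta(P^\circ)$ in probability.

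The supremum is at least the average risk over the random code, minus $\|\ell\|_\infty\Delta/\varepsilon$. Since a loss is bounded and uniformly continuous, the result follows as $M\to\infty$.
\end{proof}

\subsection{Efficiency bound}

We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} in the following form. Let a model indexed by $t\in\R$ near $0$ be differentiable in quadratic mean at $0$, with Fisher information $I>0$, and let $\vartheta$ be differentiable at $0$. Then all estimators $T_n$ based on $n$ independent observations satisfy
\begin{equation}\label{eq:LAM}
\sup_{h>0}\ \liminf_{n\to\infty}\ \sup_{|t|\leq h/\sqrt n}\E_t\,\ell\big(\sqrt n\,(T_n-\vartheta(t))\big)\geq\E\,\ell\big(\vartheta'(0)I^{-1/2}Z\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}, item 1]
We may assume that $V=V(G)>0$.

\smallskip
\textit{Step 1: the direction.} Let $g=\widetilde\theta$ and $g_A(Y_A)=\E[g(Y)\mid Y_A]$, so that $g_\emptyset=0$. For separated $A$ and $B$,
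\begin{equation}\label{eq:additive}
g_{A\cup B}=g_A+g_B.
\end{equation}
Indeed, by independence, the difference of the two sides is orthogonal to all functions of $Y_A$ and to all functions of $Y_B$. It is also orthogonal to the products \eqref{eq:indep}, as are $g$, $g_A$ and $g_B$. It is thus orthogonal to every $f(Y_A)f'(Y_B)$, and vanishes.

Let $(\cR_k)$ be a refining sequence of finite partitions generating the Borel sets of $\cY$. Let $\gamma^k(C,c)$ be the conditional mean of $g(Y)$ given $\{Y_a\in c_a\text{ for all }a\in C\}$, or $0$ if this event is null. Since $g$ is orthogonal to the functions \eqref{eq:sym}, we have $\gamma^k\in\cI(\cR_k)$. By martingale convergence, $\gamma_C^k\to g_C$ in $L^2$.

\smallskip
\textit{Step 2: the submodel.} Fix $\rho$, $k$ and $\delta$, and use the composite masks built on $\cR_k$. A dot on $q$, $r$ or $L$ denotes the derivative at $t=0$. By Lemma \ref{lem:free}, there is $x\in\R^J$ such that the masks with weights $\omega_j=\delta+tx_j$, defined for $t$ near $0$, satisfy
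\[
\dot q_C=\rho^{|C|}\gamma_C^k\qquad\text{for all connected }C.
\]
Let $\delta\to0$ and then $k\to\infty$. By \eqref{eq:composite} and \eqref{eq:product}, the value of $q_B$ at $t=0$ tends uniformly to $\rho^{|B|}$, for every $B\subset D$. By the product rule and \eqref{eq:additive}, $\dot q_B\to\rho^{|B|}g_B$ in $L^2$. Set $\rho_A=\rho^{|A|}(1-\rho)^{|D\setminus A|}$. Since $\E[g_B\mid Y_A]=g_A$ for $A\subset B$, formula \eqref{eq:moebius} gives, at $t=0$,
\[
r_A\to\rho_A\quad\text{uniformly},\qquad \dot r_A\to\rho_A\,g_A\quad\text{in }L^2.
\]

Let $K^\rho$ contain each run with probability $\rho$, independently of the other runs and of $Y$. Let $\nu$ be the distribution of $(K^\rho,Y_{K^\rho})$. In our submodel, $(K,Y_K)$ has density $L_t(A,y_A)=r_A(y_A)/\rho_A$ with respect to $\nu$. We have shown that
\begin{equation}\label{eq:score}
L_0\to1\quad\text{uniformly},\qquad \dot L\to\bar g\quad\text{in }L^2(\nu),
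\end{equation}
where $\bar g(A,y_A)=g_A(y_A)$, that is, $\bar g=\E[g(Y)\mid K^\rho,Y_{K^\rho}]$.

\smallskip
\textit{Step 3: information and derivative.} The density $L_t$ is a polynomial in $t$ with bounded coefficients, and $L_0$ is bounded away from zero for small $\delta$. The submodel is therefore differentiable in quadratic mean. By \eqref{eq:score}, its information $I=\int\dot L^2/L_0\,d\nu$ tends to $\int\bar g^2d\nu$. This limit lies in $[\rho^{|D|}V,V]$.

Let $P_t^\circ$ be the distribution of the masked outputs, and $\vartheta(t)=\theta(P_t^\circ)$. Let $F^\rho$ be the value of $F$ on $m$ independent blocks in which the runs outside independent copies of $K^\rho$ are replaced by $y_0$. By \eqref{eq:envelope}, $F^\rho\in L^2(\nu^{\otimes m})$, and $\mu(P_t^\circ)=\int F^\rho L_t^{\otimes m}d\nu^{\otimes m}$. Hence \eqref{eq:score} yields
\[
\mu(P_0^\circ)\to\E[F^\rho],\qquad \frac{d}{dt}\mu(P_t^\circ)\Big|_{t=0}\to m\,\E[F^\rho g(Y^{(1)})].
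\]
As $\rho\to1$, $F^\rho$ tends to $F(Y^{(1)},\dots,Y^{(m)})$ in $L^2$. Let $\Delta_t$ be the size of the mask. Letting $\delta\to0$, then $k\to\infty$, then $\rho\to1$, we find that $\mu(P_0^\circ)\to\mu(P)$ and
\begin{equation}\label{eq:limits}
I\to V,\qquad \vartheta'(0)\to\int\dot\theta\,g\,dP=V,\qquad \Delta_0\to0.
\end{equation}

\smallskip
\textit{Step 4: conclusion.} Fix $\rho$, $k$ and $\delta$ such that $I>0$ and $\Phi$ is $C^2$ near $\mu(P_0^\circ)$. Apply Lemma \ref{lem:derand} to each mask with $|t|\leq h/\sqrt n$, with the loss $\ell(\sqrt n\,\cdot)$. Under $\E^\circ$, a block is a function of $(K,Y_K)$ and of independent inputs, which carry no information on $t$. Since $\Delta_t$ is continuous, \eqref{eq:LAM} shows that the lower limit in item 1 is at least
\[
\E\,\ell\big(\vartheta'(0)I^{-1/2}Z\big)-\|\ell\|_\infty\Delta_0/\varepsilon.
\]
We conclude by \eqref{eq:limits}.
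\end{proof}

\subsection{Tangent set}\label{ssec:tangent}

The same construction describes the tangent set, which is the tool used in \cite{KLNR}, at distributions arbitrarily close to $P$. Let $\mathcal P$ be the set of distributions of $(G'(X_a,U_a))_{a\in D}$, where $G'$ is Borel and the $U_a$ are independent uniform variables. This is the Pick-Freeze model for stochastic codes. It contains every $P^\circ$, because an input and its label can be generated from one uniform variable.

\begin{prop}\label{prop:tangent}
Let $\cY$ be uncountable. Arbitrarily close to $P$ in total variation, there is $P^\circ\in\mathcal P$ at which the closure of the tangent set of $\mathcal P$ is
\[
\Big\{g\in L^2(P^\circ):\ \int g\,dP^\circ=0\ \text{ and }\ g\perp\cH(P^\circ)\Big\}.
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:tangent}]
The symmetry and independence relations hold throughout $\mathcal P$. Differentiating them along a submodel shows that every score belongs to the displayed set.

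For the converse, choose $y_0$ outside the atoms of $Y_a$, so that $Y^\circ$ determines $(K,Y_K)$. Build one composite mask from the bases of all the spaces $\cI(\cR_k)$. Give weight $\delta_k$ to each of the $J_k$ masks of the $k$-th basis, and replace $2J\delta$ by $2\sum_kJ_k\delta_k$. Take $\rho$ close to $1$, and then this sum small. Then $P^\circ$ is close to $P$ and all $r_A$ are bounded away from zero.

By varying the weights of the $k$-th basis as in Lemma \ref{lem:free}, we obtain a submodel with $\dot q=\gamma$ for any $\gamma\in\cI(\cR_k)$. Its score $\mathcal S\gamma=(\dot r_A/r_A)_A$ is computed from \eqref{eq:product} and \eqref{eq:moebius}. These formulas define a linear map $\mathcal S$ on all square-integrable families $(\gamma_C)$, and this map is continuous into $L^2(P^\circ)$.

Let $g$ belong to the displayed set, and put $\gamma_A=\E[g(Y^\circ)\ind_{\{A\subset K\}}\mid Y_A]$. Use test functions of the form $\ind_{\{A\subset K\}}f(Y_A)$, which are functions of $Y_A^\circ$. Orthogonality to \eqref{eq:sym} shows that $(\gamma_C)$ is invariant under isomorphisms. By conditioning on cells, it is an $L^2$ limit of elements of the spaces $\cI(\cR_k)$. Orthogonality to \eqref{eq:indep} gives the product rule $\gamma_{A\cup B}=\gamma_Aq_B+q_A\gamma_B$ for separated $A$ and $B$. Finally,
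\[
\sum_{B\supset A}(-1)^{|B\setminus A|}\E[\gamma_B\mid Y_A]=\E[g(Y^\circ)\ind_{\{K=A\}}\mid Y_A]=g(A,Y_A)\,r_A(Y_A),
\]
where $g$ is read as a function of $(K,Y_K)$. Thus $g=\mathcal S\gamma$ is a limit of scores.
\end{proof}

\subsection{Estimable Sobol' indices}

If $u$ is not an agreement set of $D$, then $S_u$ is not the correlation of two outputs. One could still hope to recover it from their joint distribution. This is impossible.

\begin{thm}\label{thm:estimable}
Let $G$ be a non-constant real code with a finite fourth moment, and $\theta=\sum_{u\neq\emptyset}c_uS_u$. Suppose that some $u$ with $c_u\neq0$ is not of the form $u(a,b)$ with $a,b\in D$. Then for every $\varepsilon>0$ there is $\eta>0$ such that, for all $n$ and all estimators $T_n$,
\[
\sup_{G'\in\cU_\varepsilon(G)}\P_{G'}\big(|T_n-\theta(G')|>\eta\big)\geq1/3.
\]
\end{thm}

In the opposite case, Theorem \ref{thm:main} applies and we say that $\theta$ is \textit{estimable} from $D$.

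\begin{proof}[Proof of Theorem \ref{thm:estimable}]
Enlarge $D$ to a design $D'$ by adding, on new sources, one pair of runs for each missing non-empty agreement set. On $D'$, the parameter $\theta$ has the form \eqref{eq:param}. Fix a missing $u$ with $c_u\neq0$, a point $y_0\neq\E[Y_a]$, and the trivial partition $\cR=\{\R\}$.

Take $\rho$ close to $1$ and $\delta$ small. Lemma \ref{lem:free} for $D'$ and the inverse function theorem give two masks, of size at most $\varepsilon/6$, whose families $q$ differ exactly on the class of pairs with agreement set $u$. No such pair lies in $D$. So the two masks give the same distribution to $Y_D^\circ$, and in particular the same mean and the same positive variance to the output. For $a,b\in D'$,
\[
\E[(Y_a^\circ-y_0)(Y_b^\circ-y_0)]=q_{\{a,b\}}\big(\Cov(Y_a,Y_b)+(\E[Y_a]-y_0)^2\big),
\]
and the last factor is positive. The two masks therefore give different values to $S_u$ and equal values to all the other closed indices.

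Let $\theta_1\neq\theta_2$ be the two values of $\theta$, and $\eta=|\theta_1-\theta_2|/4$. Take a loss with $\ind_{\{|x|\geq2\eta\}}\leq\ell(x)\leq\ind_{\{|x|>\eta\}}$. Then $\ell(T_n-\theta_1)+\ell(T_n-\theta_2)\geq1$, and $T_n$ has the same distribution under both masks. Lemma \ref{lem:derand} gives the bound $1/2-1/6$.
\end{proof}

\begin{cor}\label{cor:minimal}
Let $p\geq4$. A design from which all $S_i$ and $S_i^{\rm tot}$ are estimable has at least $p+2$ runs.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:minimal}]
For each $i$, some pair of runs $e_i$ differs in coordinate $i$ only. The edges $e_1,\dots,e_p$ contain no cycle, since along a cycle some coordinate would change exactly once. Hence $|D|\geq p+1$, and in case of equality they form a spanning tree. Two runs then differ exactly in the coordinates of the edges on the path between them. As $\{i\}$ is an agreement set, the edges other than $e_i$ form a path, for every $i$. So every edge ends at a leaf, and the tree is a star. Its paths have at most two edges, which forces $p\leq3$.
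\end{proof}

\section{Two-run and Saltelli settings}\label{sec:examples}

\subsection{Designs for which symmetrization is enough}

\begin{cor}\label{cor:sym}
Suppose that any two runs of $D$ have a common source, and that every isomorphism between subsets of $D$ extends to an automorphism of $D$. Then $\widetilde\theta$ is the average of $y\mapsto\dot\theta(y_{\sigma D})$ over the automorphisms $\sigma$ of $D$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
There is no non-zero function \eqref{eq:indep}. So $\cH(P)$ is the closed span of the functions $f(y)-f(y_{\sigma D})$, where $\sigma$ is an automorphism. Its orthogonal complement is the space of invariant functions, and averaging is the projection onto that space.
\end{proof}

This covers any number of replications at a frozen input, and the Latin square $\{111,122,212,221\}$. For two runs it gives $\widetilde\theta(y,y')=\frac12(\dot\theta(y,y')+\dot\theta(y',y))$. This is the answer found in \cite{JKLNP,KLNR} for the exchangeable model. The positivity constraints of the true model thus do not lower the local minimax risk.

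\subsection{Saltelli's design}

We now use the notation \eqref{eq:saltelli} and assume that $p\geq4$.

\begin{lem}\label{lem:saltelli}
The space $\cH(P)$ is the closed span of the bounded antisymmetric functions of two outputs and of the products \eqref{eq:indep} with $A=\{0\}$ and $B=\{*\}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:saltelli}]
The agreement sets are $u(0,*)=\emptyset$, $u(*,i)=\{i\}$, $u(0,i)=[p]\setminus\{i\}$ and $u(i,j)=[p]\setminus\{i,j\}$. Only the first is empty, and for $p\geq4$ they are pairwise distinct. An isomorphism thus maps each pair of runs in its domain onto itself. If the domain has three runs or more, it is the identity.
\end{proof}

\begin{prop}\label{prop:gauss}
Let the output be $\sum_j\sqrt{s_j}\,X_j$ with standard Gaussian inputs, where $s_j>0$ and $\sum_js_j=1$. Then $S_i=S_i^{\rm tot}=s_i$, and the efficiency bounds for $S_i^{\rm tot}$ and $S_i$ are respectively
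\[
V_i^{\rm tot}=2s_i^2\Big(2-\frac{(1+s_i)^2}{1+\sum_js_j^2}\Big),\qquad
V_i=V_i^{\rm tot}+2s_i(1-s_i)-2s_i^2\sum_{j\neq i}\frac{s_j}{1-s_j}.
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Both influence functions are centered quadratic forms, so they lie in the second Wiener chaos of $Y$. The projection onto this chaos sends an antisymmetric function of $(Y_a,Y_b)$ to a multiple of $Y_a^2-Y_b^2$, and a product \eqref{eq:indep} to a multiple of $Y_0Y_*$. These forms belong to $\cH(P)$. It is therefore enough to project onto their span $\cH_2$.

The variables $Z_0=(Y_0+Y_*)/\sqrt2$ and $Z_j=(Y_j-Y_0)/\sqrt2$, $j\in[p]$, are independent, with variances $1$ and $s_j$. With $Z_+=\sum_{j\geq1}Z_j$,
\[
Y_*^2-Y_0^2=2Z_0Z_+,\qquad Y_j^2-Y_0^2=2Z_j(Z_0-Z_++Z_j),\qquad 2Y_0Y_*=Z_0^2-Z_+^2.
\]
Hence $\cH_2$ has the orthogonal basis
\[
H=Z_0^2-\sum_{j\geq1}Z_j^2,\qquad H'=Z_0Z_+,\qquad H_j=Z_j(Z_0-Z_++Z_j)-s_jH',
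\]
with variances $2(1+\sum_js_j^2)$, $1$ and $2s_j(1-s_j)$.

Modulo $\cH_2$, the influence function $(1-s_i)Y_0^2-Y_0Y_i$ of $S_i^{\rm tot}$ equals $R=Z_i^2-s_iZ_0^2$. This form has variance $4s_i^2$ and covariance $-2s_i(1+s_i)$ with $H$, and it is orthogonal to $H'$ and to the $H_j$. This gives $V_i^{\rm tot}$.

Modulo $\cH_2$, the influence function $Y_*Y_i-s_iY_*^2$ of $S_i$ equals $R+2Z_0Z_i$. The form $2Z_0Z_i$ has variance $4s_i$ and is orthogonal to $R$ and $H$. Its covariances with $H'$ and $H_j$ are $2s_i$ and $2s_i(\ind_{\{i=j\}}-s_j)$. Thus
\[
V_i-V_i^{\rm tot}=4s_i-4s_i^2-2s_i^2\sum_j\frac{(\ind_{\{i=j\}}-s_j)^2}{s_j(1-s_j)},
\]
which is the stated value.
\end{proof}

\begin{rem}
The estimators recommended in \cite{Sal10} average $Y_*(Y_i-Y_0)$ for $S_i$, and Jansen's $(Y_i-Y_0)^2/2$ for $S_i^{\rm tot}$. Normalize them by the pooled empirical variance of $Y_0$ and $Y_*$. By Wick's formula, their asymptotic variances at this code are $2s_i$ and $3s_i^2-2s_i^3$. The estimator of \cite{JKLNP} for $S_u$ has variance $(1-S_u^2)^2$. For $p=4$ and $s_j=1/4$, the variances and efficiencies are as follows.
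\begin{center}
\begin{tabular}{lccc}
 & Efficiency bound & Estimators of \cite{Sal10} & Estimator of \cite{JKLNP}\\\hline
$S_i$ & $11/32$ & $1/2$\quad(69\%) & $225/256$\quad(39\%)\\
$S_i^{\rm tot}$ & $3/32$ & $5/32$\quad(60\%) & $49/256$\quad(49\%)
\end{tabular}
\end{center}
Also, $V_i\sim2s_i$ when $s_i\to0$ and the other $s_j$ stay away from $1$. The variance of order $s_i^2$ that Owen \cite{OwenSmall} obtains with additional runs is thus out of reach in Saltelli's design.
\end{rem}

At Gaussian codes, a quadratic form with well chosen coefficients is efficient. We now show that no fixed list of moments works in general. Call a \textit{formula} for $S_1$ an estimator
\[
\Psi\Big(\frac1n\sum_{j=1}^nf(Y^{(j)})\Big),
\]
where $f$ is continuous with values in a Euclidean space and, for every bounded non-constant code, $\Psi$ is $C^1$ near $\E[f(Y)]$ and $\Psi(\E[f(Y)])=S_1$. This includes the estimators of \cite{Jansen,Sal02,Sal10,JKLNP} and all consistent ratios of quadratic forms with positive denominator. The asymptotic variance of the formula is $V_\Psi(G)=\Var\big(\nabla\Psi(\E[f(Y)])^\top f(Y)\big)$.

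\begin{thm}\label{thm:formula}
For every formula for $S_1$ and every $\varepsilon>0$, there is a code $G$ taking four values such that $0<S_1<1$, $V(G)\leq\varepsilon$ and $V_\Psi(G)\geq1/2$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Let $\xi_i$ and $\xi_i'$ be the signs of $X_i-1/2$ and $X_i'-1/2$. For $G_0=\xi_1\xi_2$, we have $S_1=0$ and $\dot\theta=Y_*Y_1=\xi_2\xi_2'$. By Lemma \ref{lem:saltelli}, $\cH(P)$ is spanned by the differences $Y_a-Y_b$ and by $Y_0Y_*=\xi_1\xi_2\xi_1'\xi_2'$. All these are orthogonal to $\xi_2\xi_2'$, so $V(G_0)=1$.

Take $\cY=\{-1,1\}$. Along any sequence of codes with values in $\cY$ and $d(G_0,G_n)\to0$, the central limit theorem and the Delta method show that the normalized error of the formula tends to $\mathcal N(0,V_\Psi(G_0))$. Item 1 of Theorem \ref{thm:main}, with a loss strictly increasing on $[0,\infty)$, then gives $V_\Psi(G_0)\geq1$. By continuity of $f$ and $\nabla\Psi$, we can fix $\eta\in(0,1)$ such that $G_\eta=(\xi_1+\eta)\xi_2$ satisfies $V_\Psi(G_\eta)>1/2$.

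The code $G_\eta$ is centered, has $S_1=0$, and its four values determine $(\xi_1,\xi_2)$. Moreover,
\[
(1+\eta^2)\,\dot\theta=Y_*Y_1=\xi_2\cdot\xi_2'(\xi_1'+\eta)^2.
\]
This is a centered function of $Y_0$ times a centered function of $Y_*$. Hence $V(G_\eta)=0$.

Finally, let $G=G_\eta+\eta'\xi_1$ with $\eta'>0$ small. Then $0<S_1<1$. The output still determines $(\xi_1,\xi_2)$, so $\cH(P)$ is unchanged as a space of functions of the signs. As $\eta'\to0$, we get $V(G)\to0$ and $V_\Psi(G)\to V_\Psi(G_\eta)$.
\end{proof}

\section{Asymptotically efficient estimators}\label{sec:estim}

\subsection{Construction}

Let $\mathcal F$ be a countable family of continuous maps $\cY\to[0,1]$ that contains $1$, is stable under products and generates the Borel sets. On $\R$, the powers of the logistic function will do. By the monotone class theorem, the products $\prod_{a\in A}f_a(y_a)$ with $f_a\in\mathcal F$ span a dense subspace of $L^2$ for every distribution on $\cY^A$.

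List the functions \eqref{eq:sym} and \eqref{eq:indep} built from such products as $h_{1,P},h_{2,P},\dots$, in an order that does not depend on $P$. They are bounded by $1$ and their span is dense in $\cH(P)$. They depend on $P$ only through the two means in \eqref{eq:indep}. Choose integers $k_n$ and positive numbers $\alpha_n$ such that
\[
k_n\to\infty,\qquad\alpha_n\to0,\qquad k_n/\alpha_n=o(n^{1/3}).
\]
Let $\P_n$ be the empirical distribution of $Y^{(1)},\dots,Y^{(n)}$, and $\widehat h=(h_{1,\P_n},\dots,h_{k_n,\P_n})^\top$. We write $Pf$ for $\int f\,dP$.

Let $\widehat\mu$ be the average of $F$ over all sets of $m$ distinct blocks, and $\widehat F_j$ its average over those containing block $j$. The influence value $\dot\theta(Y^{(j)})$ is estimated by $z_j=m\nabla\Phi(\widehat\mu)^\top(\widehat F_j-\widehat\mu)$, or by $0$ if the gradient does not exist. We regress these values on the control variates and correct the empirical estimator:
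\begin{equation}\label{eq:estimator}
\widehat\beta=\operatorname*{argmin}_{\beta\in\R^{k_n}}\Big\{\frac1n\sum_{j=1}^n\big(z_j-\beta^\top\widehat h(Y^{(j)})\big)^2+\alpha_n|\beta|^2\Big\},\qquad
\widehat\theta_n=\Phi(\widehat\mu)-\widehat\beta^\top\P_n\widehat h.
\end{equation}
Let $\widehat V_n=\frac1n\sum_j(z_j-\widehat\beta^\top\widehat h(Y^{(j)}))^2$ be the mean squared residual.

\subsection{Asymptotic behavior}

\begin{thm}\label{thm:estimator}
Let $G$ be admissible. Let $G_n$ be codes whose outputs $Y_n$, computed on the same inputs as $Y$, satisfy
\begin{equation}\label{eq:conv}
Y_n\to Y\ \text{ in probability},\qquad F(Y_n^{(1)},\dots,Y_n^{(m)})\to F(Y^{(1)},\dots,Y^{(m)})\ \text{ in }L^2.
\end{equation}
Write $Q_n=P_{G_n}$. If the $n$ blocks are generated by $G_n$, then
\[
\widehat\theta_n=\theta(Q_n)+\P_n\psi_n+o_\P(n^{-1/2}),
\]
where the $\psi_n$ are non-random, centered under $Q_n$, satisfy Lindeberg's condition, and $\limsup_nQ_n\psi_n^2\leq V(G)$. If $G_n=G$ for all $n$, then $\psi_n\to\widetilde\theta$ in $L^2(P_G)$ and $\widehat V_n\to V(G)$ in probability.
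\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:estimator}]
Write $k=k_n$, $\alpha=\alpha_n$ and $P=P_G$. Let $\dot\theta_n$ be the influence function at $Q_n$, and $h_n=(h_{1,Q_n},\dots,h_{k,Q_n})^\top$. Since $Q_n$ comes from a code, $Q_nh_n=0$. By \eqref{eq:conv}, $\mu(Q_n)\to\mu(P)$. Conditioning on the inputs of the first block shows that $\dot\theta_n(Y_n)\to\dot\theta(Y)$ in $L^2$.

\smallskip
\textit{Step 1: the empirical estimator.} The second moments of $F$ are bounded in $n$. Hoeffding's decomposition of $\widehat\mu$ and the Delta method give
\begin{equation}\label{eq:naive}
\Phi(\widehat\mu)=\theta(Q_n)+\P_n\dot\theta_n+o_\P(n^{-1/2}).
\end{equation}
Given block $j$, $\widehat F_j$ is a U-statistic in the other blocks, so its mean squared distance to its conditional expectation is $O(1/n)$. Since $\nabla\Phi$ is Lipschitz near $\mu(P)$,
\begin{equation}\label{eq:z}
\frac1n\sum_{j=1}^n\big(z_j-\dot\theta_n(Y_n^{(j)})\big)^2=O_\P(1/n).
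\end{equation}

\smallskip
\textit{Step 2: the coefficients.} Let $\Sigma=Q_n(h_nh_n^\top)$, $b=Q_n(\dot\theta_nh_n)$ and $\beta_n=(\Sigma+\alpha\,\mathrm{Id})^{-1}b$. This vector minimizes $Q_n(\dot\theta_n-\beta^\top h_n)^2+\alpha|\beta|^2$. Comparison with $\beta=0$ gives $|\beta_n|=O(\alpha^{-1/2})$. Likewise $\widehat\beta=(\widehat\Sigma+\alpha\,\mathrm{Id})^{-1}\widehat b$, with $\widehat\Sigma=\P_n(\widehat h\widehat h^\top)$ and $\widehat b=\frac1n\sum_jz_j\widehat h(Y_n^{(j)})$.

A coordinate of $\widehat h-h_n$ of type \eqref{eq:sym} is zero. For type \eqref{eq:indep}, put $e=(\P_n-Q_n)f$ and $e'=(\P_n-Q_n)f'$. The coordinate is then bounded by $|e|+|e'|$, and its empirical mean is $-ee'$. As $f$ and $f'$ take values in $[0,1]$, we have $\E[e^4]+\E[e'^4]=O(n^{-2})$ uniformly over the coordinates. Summing second moments over the coordinates gives
\[
\sup_y|\widehat h(y)-h_n(y)|=O_\P\big(\sqrt{k/n}\big),\quad |\P_n(\widehat h-h_n)|=O_\P\big(\sqrt k/n\big),\quad |\P_nh_n|=O_\P\big(\sqrt{k/n}\big).
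\]
In the same way, using \eqref{eq:z} and $|\widehat h|\leq\sqrt k$, we get $\|\widehat\Sigma-\Sigma\|=O_\P(k/\sqrt n)$ and $|\widehat b-b|=O_\P(\sqrt{k/n})$. Therefore
\[
\widehat\beta-\beta_n=(\widehat\Sigma+\alpha\,\mathrm{Id})^{-1}\big(\widehat b-b-(\widehat\Sigma-\Sigma)\beta_n\big)
\]
has norm $O_\P(k\alpha^{-3/2}n^{-1/2})$. It follows that
\[
\widehat\beta^\top\P_n\widehat h-\beta_n^\top\P_nh_n=O_\P\big((k/\alpha)^{3/2}/n\big)=o_\P(n^{-1/2}).
\]
With \eqref{eq:naive}, this is the announced expansion for $\psi_n=\dot\theta_n-\beta_n^\top h_n$.

\smallskip
\textit{Step 3: the variance.} Fix a finitely supported sequence $\beta$. For large $n$, the definition of $\beta_n$ gives
\[
Q_n\psi_n^2\leq Q_n\Big(\dot\theta_n-\sum_l\beta_lh_{l,Q_n}\Big)^2+\alpha|\beta|^2\ \longrightarrow\ P\Big(\dot\theta-\sum_l\beta_lh_{l,P}\Big)^2.
\]
The convergence holds because the elements of $\mathcal F$ are bounded and continuous. The infimum of the limit over $\beta$ is $V(G)$.

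The variables $\dot\theta_n(Y_n)^2$ are uniformly integrable, and $\sup|\beta_n^\top h_n|=O(\sqrt{k/\alpha})=o(\sqrt n)$. For fixed $\eta>0$ and large $n$, we thus have $|\psi_n|\leq2|\dot\theta_n|$ on $\{|\psi_n|>\eta\sqrt n\}$. Lindeberg's condition follows.

\smallskip
\textit{Step 4: a fixed code.} If $G_n=G$, then $\psi_n-\widetilde\theta$ lies in $\cH(P)$ and is orthogonal to $\widetilde\theta$. So $P(\psi_n-\widetilde\theta)^2=P\psi_n^2-V(G)\to0$. By \eqref{eq:z} and Step 2, the empirical $L^2$ distance between the residuals and the values of $\psi_n$ is $O_\P((k/\alpha)^{3/2}n^{-1/2})=o_\P(1)$. By Markov's inequality, $\P_n(\psi_n-\widetilde\theta)^2=o_\P(1)$. The law of large numbers gives $\widehat V_n\to V(G)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, item 2]
Expansion \eqref{eq:expansion} is the case $G_n=G$ of Theorem \ref{thm:estimator}. Suppose now that $d(G,G_n)\to0$. Then $\P(Y_n\neq Y)\to0$ and $w(G_n)\to w(G)$ in $L^1$, so \eqref{eq:conv} follows from \eqref{eq:envelope}. For Sobol' indices, \eqref{eq:conv} also holds if $G_n\to G$ in $L^4$.

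By Theorem \ref{thm:estimator} and the Lindeberg central limit theorem, every subsequence of $\sqrt n(\widehat\theta_n-\theta(P_{G_n}))$ has a further subsequence converging to some $\mathcal N(0,s^2)$ with $s^2\leq V(G)$. The upper limit of the risk along $(G_n)$ is thus at most $\E\,\ell(\sqrt{V(G)}Z)$. Relabellings do not affect the risk of $\widehat\theta_n$. If the double limit in item 2 exceeded $\E\,\ell(\sqrt{V(G)}Z)$, a diagonal choice of radii, sample sizes and codes would contradict this bound. The reverse inequality is item 1.
\end{proof}

\begin{rem}
When $V(G)>0$, the ratio $\sqrt n(\widehat\theta_n-\theta(P_G))/\widehat V_n^{1/2}$ is asymptotically standard Gaussian, which gives confidence intervals. The results are asymptotic: the sample size at which the gain is realized depends on how well the first control variates approximate $\Pi\dot\theta$. They concern independent repetitions of a fixed design, and do not cover quasi-Monte Carlo sampling, replicated Latin hypercubes or sequential designs.
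\end{rem}

\end{document}
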